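# Design-based Variance Bounds: When They Can Be Estimated, and the Cost of Making Them Estimable

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines when a design-based variance bound can be estimated consistently, and how much precision must be given up to make it estimable when it cannot. The starting point is the consistency theorem of Middleton (2021, Section 6.3), which requires a tensor of fourth-order assignment probabilities to be small. Chang (2023) proves consistency under weaker conditions, while Harshaw, Middleton and Sävje (2026) and Klosin and Roth (2026) improve the bound being estimated. All four divide each observed product of outcomes by its joint assignment probability. Letting the weights depend on the whole assignment gives three improvements.

1. The tensor is replaced by a smaller index of the design. For bounds with a bounded number of nonzero entries per row, the index is the minimax error over **all** estimators, up to a constant, in **every** design (Theorems 2.2 and 2.3).
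2. Under second-order regularity conditions, the index gives a **necessary and sufficient** condition for consistent estimation. One quadratic estimator is consistent whenever any estimator is (Theorem 3.3).
3. Any design whose first-order design matrix has bounded spectral norm can be repaired by redrawing the assignments of about $m$ of its $n$ units. The normalized variance rises by $O(m/n)$, and Neyman's bound acquires an explicit unbiased estimator with normalized error $O(m^{-1/2})$. In the worst case no redesign achieves a better trade-off (Theorems 4.2 and 4.3).

### 1.1 The causal model

There are $n\ge2$ units and a fixed number $k$ of arms. A *cell* $j=(a,i)$ consists of an arm and a unit, so there are $N=kn$ cells. Cell $j$ has a nonrandom potential outcome $y_j$, observed when the assignment indicator $R_j$ equals one. The design is the known law of $R$. Write $\pi_j=\mathrm ER_j>0$, $p_{jl}=\mathrm ER_jR_l$ and $v_j=R_j/\pi_j$.

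For a contrast $c$, put $z_{ai}=c_ay_{ai}$. The Horvitz–Thompson estimator and its variance are
$$\hat\delta=n^{-1}v'z,\qquad \mathrm V(\hat\delta)=n^{-2}z'\mathbf dz,$$
where $\mathbf d=\mathrm{Cov}(v)$ is the *first-order design matrix*. Arms with $c_a=0$ may be deleted. Outcomes are bounded, and are scaled so that $z$ ranges over $[-1,1]^N$. All suprema over $z$ refer to this cube.

### 1.2 Notation

Let $\|\cdot\|$ be the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_{1,1}$ the sum of absolute entries, and $\circ$ the elementwise product. Put $\Lambda=\|\mathbf d\|$. Since $d_{jj}=1/\pi_j-1$, we have $1/\pi_j\le1+\Lambda$.

**Definition 1.1 (Identified bound).** A symmetric matrix $\mathbf B$ is an *identified bound* if $\mathbf B\succeq\mathbf d$ and $B_{jl}=0$ whenever $p_{jl}=0$. Write $Q(z)=z'\mathbf Bz$ and $\beta=\|\mathbf B\|$.

Unless stated otherwise, $\mathbf B$ is an identified bound. Two are standard.

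- The bound of Aronow and Samii (2017) replaces each entry $-1$ of $\mathbf d$ by zero and adds one to the diagonal entry in that row.
- The *Neyman bound* adds $1$ to $d_{jl}$ when $j,l$ belong to the same unit, and $-1/(n-1)$ otherwise (see Mukerjee, Dasgupta and Rubin, 2018; Klosin and Roth, 2026). It is identified when $p_{jl}>0$ for cells of different units.

With $\tau_i=\sum_az_{ai}$, the Neyman bound satisfies
$$n^{-2}Q=\mathrm V(\hat\delta)+\frac1{n(n-1)}\sum_i(\tau_i-\bar\tau)^2.\tag{1}$$

**Definition 1.2 (Uniform consistency).** An *estimator* $\hat Q$ is any function of $R\circ z$ and of the randomization, including any auxiliary random numbers. It is *uniformly consistent* if $\sup_z\mathrm P(|\hat Q-Q|>tn)\to0$ for every $t>0$.

On this scale, root-$n$ consistency means $\hat Q-Q=O_p(\sqrt n)$. The usual estimator is $\hat Q^{\rm HT}=\sum_{j,l}B_{jl}z_jz_lR_jR_l/p_{jl}$, with $0/0=0$. Middleton's theorem bounds its variance by
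$$T=\sum_{j,l,r,s}\left|B_{jl}B_{rs}\,\mathrm{Cov}\!\left(\frac{R_jR_l}{p_{jl}},\frac{R_rR_s}{p_{rs}}\right)\right|,$$
and Condition 7 of that paper is $T=O(n)$.

<u>Example</u> (*Pairing with a random phase*): Place $n$ units on a circle, with $n$ divisible by four. A fair coin selects one of the two ways to pair neighbors, and a two-arm paired experiment is then run. Between neighboring units, $d_{jl}$ is $-1/2$ for equal arms and $1/2$ for different arms. Between other distinct units it is zero. Thus $\Lambda\le4$, and joint probabilities for distinct units are at least $1/8$. Nevertheless, Section 2 shows that the Aronow–Samii bound has no uniformly consistent estimator. △

## 2 Variance bound estimation

### 2.1 The design index

A *pair* is a set $e=\{j,l\}$ of cells, called a *loop* if $j=l$. Put $z_e=z_jz_l$ and $R_e=R_jR_l$. Let $b_e=B_{jj}$ for a loop and $b_e=2B_{jl}$ otherwise, so that $Q=\sum_eb_ez_e$. For a set $F$ of pairs, let $Q_F=\sum_{e\in F}b_ez_e$. The *degree* of $F$ is the largest number of its non-loop pairs that share a cell.

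**Definition 2.1 (Design index).** A *weighting* is a function $h(R)\in\mathbb R^F$ with $h_e=0$ whenever $R_e=0$. With $b$ restricted to $F$, define
$$\rho(F)^2=\min_h\max_\Gamma\ \mathrm E\big[(h-b)'\Gamma(h-b)\big],$$
where $\Gamma$ ranges over correlation matrices indexed by $F$. For a minimizing $h$, put $\hat Q_F=\sum_{e\in F}h_ez_e$.

This is a finite-dimensional convex program that involves no outcomes. The choice $\Gamma=\mathbf I$ shows that its objective is coercive, so the minimum is attained.

**Theorem 2.2 (Upper bound).** *For every design and every $F$,*
$$\sup_z\mathrm E(\hat Q_F-Q_F)^2\le\rho(F)^2\le T.$$

*Proof.* Let $x=(z_e)_{e\in F}$. The mean squared error is $\mathrm E[(h-b)'xx'(h-b)]$, and $xx'$ is dominated by the correlation matrix $xx'+\mathrm{diag}(1-x_e^2)$. This gives the first inequality. For the second, take $h_e=b_eR_e/p_e$ and use $|\Gamma_{ef}|\le1$. ∎

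### 2.2 A lower bound for all estimators

**Theorem 2.3 (Lower bound).** *For every design, every set $F$ of degree at most $\Delta$, and every estimator $\hat Q$ of the whole bound $Q$,*
$$\sup_z\big\{\mathrm E(\hat Q-Q)^2\big\}^{1/2}\ge\frac{3\,\rho(F)}{4(\Delta+3)}.$$

*Proof.* Assume that $\rho=\rho(F)>0$ and that the left side is finite. The objective in Definition 2.1 is convex in $h$ and linear in $\Gamma$, and the correlation matrices form a compact convex set. By the minimax theorem (Sion, 1958), some $\Gamma$ satisfies $\min_h\mathrm E[(h-b)'\Gamma(h-b)]=\rho^2$.

Draw $\xi\sim N(0,\Gamma)$ independently of the randomization, and let
$$\zeta=b'\xi-\mathrm E\big[b'\xi\mid R,\ (\xi_e:R_e=1)\big].$$
Given $R$, this is a Gaussian least squares residual. It is therefore centered and independent of the $\xi_e$ with $R_e=1$, and
$$\mathrm E\zeta^2=\mathrm E[\zeta\,b'\xi]=\rho^2.$$
Put $x_e=\mathrm{sign}(\xi_e)$ and $\mu=\mathrm E|\xi_e|>3/4$. Regressing $\zeta$ on $\xi_e$, given $R$, shows that $\mathrm E[\zeta x_e]=\mu\,\mathrm E[\zeta\xi_e]$.

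Next construct random outcomes. The edges of a simple graph of degree at most $\Delta$ can be partitioned into $\Delta+1$ matchings (Vizing, 1964). Apply this to the non-loop pairs of $F$, and let $s_j$ be independent fair signs. Choose independently among the following alternatives.

- Each matching has probability $1/(\Delta+3)$. For its pairs $e=\{j,l\}$ with $j<l$, set $z_j=s_j$ and $z_l=s_jx_e$.
- With the remaining probability $2/(\Delta+3)$, set $z_j=s_j(1+x_e)/2$ for each loop $e=\{j\}$ in $F$.

All other cells receive zero. Products involving two different signs $s_j$ have mean zero, so
$$\mathrm E[Q\mid\xi,R]=\text{constant}+\frac{b'x}{\Delta+3},\qquad\text{and hence}\qquad \mathrm E[Q\zeta]=\frac{\mu\rho^2}{\Delta+3}.$$

If only one cell of a matched pair is observed, its value is a fair sign whatever $x_e$ may be. Given $\xi$ and the randomization, the law of the data thus depends on $\xi$ only through the $\xi_e$ with $R_e=1$. It follows that $\mathrm E[\hat Q\zeta]=0$. By Cauchy–Schwarz,
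$$\frac{\mu\rho^2}{\Delta+3}=\mathrm E[(Q-\hat Q)\zeta]\le\rho\,\{\mathrm E(\hat Q-Q)^2\}^{1/2}.$$
The risk averaged over these outcomes is at most the supremum over $z$. ∎

**Remark 1.** Suppose $\mathbf B$ has at most $\Delta$ nonzero off-diagonal entries per row, and let $F$ be its support. Then $\hat Q_F$ is minimax in root mean squared error up to the factor $4(\Delta+3)/3$, with no condition on the design. It need not be unbiased, and its convex program grows with the number of possible assignments. Sections 3.2 and 4.1 give explicit unbiased estimators.

**Remark 2.** Rounding a Gaussian vector to signs is a standard device for semidefinite relaxations (Nesterov, 1998). Comparisons of restricted and unrestricted minimax risks over boxes appear in Donoho, Liu and MacGibbon (1990). Design-based minimax results for linear targets include Aronow and Lopatto (2026) and Kandiros, Harshaw and Sävje (2026). The matchings are needed here because the products $z_e$ cannot be varied freely.

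<u>Example</u> (*Pairing with a random phase, continued*): The support $F$ of the Aronow–Samii bound has degree four. Consider the $n$ same-arm pairs of cells belonging to the first way of pairing the units. Each has $b_e=-1$, and with probability $1/2$ none is observed. Take $\Gamma$ block diagonal, with all ones on these pairs and the identity elsewhere. This gives $\rho(F)\ge n/\sqrt2$, so every estimator has worst-case root mean squared error at least $n/14$. △

## 3 Asymptotics

### 3.1 A necessary and sufficient condition for consistent estimation

The following conditions allow bounds of unbounded degree.

**Condition A (Bounded spectra).** $\Lambda=O(1)$ and $\beta=O(1)$.

**Condition B (Summable bound).** $\|\mathbf B\|_{1,1}=O(n)$.

Both standard bounds satisfy these when $\Lambda=O(1)$ and $\|\mathbf d\|_{1,1}=O(n)$. Those are the conditions that Chang (2023) and Middleton (2021), respectively, use for root-$n$ *point* estimation. Indeed, a row of $\mathbf d$ has at most $\Lambda^2$ entries equal to $-1$, so the absolute row sums of $\mathbf B-\mathbf d$ are at most $2\Lambda^2$ for the Aronow–Samii bound. They equal $2k$ for the Neyman bound.

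**Lemma 3.1 (Small entries).** *Let $\hat z=z\circ v$. For every symmetric matrix $\mathbf M$,*
$$\mathrm E|\hat z'\mathbf M\hat z-z'\mathbf Mz|\le(2\sqrt\Lambda+\Lambda)\sqrt N\,\|\mathbf M\|_F.$$

*Proof.* The vector $u=\hat z-z$ has $\mathrm Euu'\preceq\Lambda\mathbf I$, and the error is $2u'\mathbf Mz+u'\mathbf Mu$. First, $\mathrm E|u'\mathbf Mz|\le\sqrt\Lambda\|\mathbf Mz\|\le\sqrt{\Lambda N}\|\mathbf M\|_F$. Second, diagonalizing $\mathbf M$ bounds $\mathrm E|u'\mathbf Mu|$ by $\Lambda$ times the sum of its absolute eigenvalues. That sum is at most $\sqrt N\|\mathbf M\|_F$. ∎

**Definition 3.2 (Thresholded estimator).** For $t\ge0$, let $F_t$ contain the pairs with $|B_{jl}|>t$, and let $\mathbf M_t$ be $\mathbf B$ with those entries set to zero. Choose $t^*$ to minimize
$$\kappa(t)=\rho(F_t)+(2\sqrt\Lambda+\Lambda)\sqrt N\,\|\mathbf M_t\|_F,$$
which takes finitely many values. Put $\hat Q^*=\hat Q_{F_{t^*}}+\hat z'\mathbf M_{t^*}\hat z$.

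**Theorem 3.3 (Characterization of consistent estimation).** *For every design,*
$$\sup_z\mathrm E|\hat Q^*-Q|\le\kappa(t^*)\le\sqrt T.\tag{2}$$
*Under Conditions A and B, the following are equivalent:*

*(a) some estimator of $Q$ is uniformly consistent;*

*(b) $\rho(F_t)=o(n)$ for every fixed $t>0$;*

*(c) $\hat Q^*$ is uniformly consistent.*

*Proof.* Since $Q=Q_{F_t}+z'\mathbf M_tz$, Theorem 2.2 and Lemma 3.1 give the first inequality in (2). The second follows from $\kappa(0)=\rho(F_0)\le\sqrt T$.

Assume (a). Because $0\le Q\le\beta N$, truncating the estimator to this interval gives worst-case mean squared error $o(n^2)$. Each row of $\mathbf B$ has Euclidean norm at most $\beta$, so $F_t$ has degree at most $\beta^2/t^2$. Theorem 2.3 now gives (b).

Assume (b). We have $\|\mathbf M_t\|_F^2\le t\|\mathbf B\|_{1,1}$. Hence $\limsup_n\kappa(t^*)/n$ is at most a fixed constant times $\sqrt t$, for every $t>0$. It is therefore zero, and (2) gives (c). Finally, (c) implies (a). ∎

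**Remark 3.** By (2), $\hat Q^*$ is root-$n$ consistent whenever Middleton's Condition 7 holds. Under Conditions A and B, statement (b) follows from every sufficient condition for uniform consistency, whichever estimator it concerns. The example in Section 4.1 shows that the gain over $\hat Q^{\rm HT}$ is strict.

<u>Example</u> (*Condition B cannot be dropped*): Index the units by $x\in\mathbb F_2^{2s}$. Assign $x$ to the first of two arms when $\omega\cdot x=\omega_0$, with $(\omega,\omega_0)$ uniform. Assignments are pairwise independent, so $\mathbf d\preceq2\mathbf I$. Put
$$\chi_u(x)=(-1)^{u\cdot x},\qquad \sigma(u)=(-1)^{u_1u_2+\dots+u_{2s-1}u_{2s}}.$$
Let $\mathbf B$ be $3\mathbf I$ plus, in the block of the first arm, the matrix $n^{-1}\sum_u\sigma(u)\chi_u\chi_u'$. That matrix has eigenvalues $\pm1$ and entries $\pm n^{-1/2}$. Eventually $F_t$ contains only loops, and inverse-probability weights give $\rho(F_t)=O(\sqrt n)$. So Condition A and (b) hold.

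Now let $z=\pm\chi_u$ in the first arm, with uniform sign and $u$, and $z=0$ in the second. The data cannot distinguish $u$ from $u+\omega$. But $Q=n(3+\sigma(u))$, and $\sigma(u)\ne\sigma(u+\omega)$ for half of all $u$ when $\omega\neq0$. Thus (a) fails. △

### 3.2 Conditions for sequential designs

Write $l\prec j$ if the unit of cell $l$ precedes the unit of cell $j$. Let $\mathbf D$ be the diagonal part of $\mathbf B$, and put
$$\mathbf A=\mathrm{diag}(z)(\mathbf B-\mathbf D)\mathrm{diag}(z),\qquad o=z\circ\mathbf Dz.$$
Then $Q=1'o+1'\mathbf A1$, and $A_{jl}=0$ for cells of the same unit. Both $\mathbf B$ and $\mathbf D$ lie between $0$ and $\beta\mathbf I$, so $\|\mathbf B-\mathbf D\|\le\beta$. Consequently,
$$\|\mathbf A1\|\le\beta\sqrt N,\qquad\|o+\mathbf A1\|\le\beta\sqrt N,\qquad\sum_{l\prec j}A_{jl}^2\le\beta^2N/2.\tag{3}$$

**Lemma 3.4 (Sequential weights).** *Let $(\mathcal F_i)$ be a filtration. For cells $j$ of unit $i$, suppose that $w_j$ is $\mathcal F_i$-measurable, $\mathrm E[w_j\mid\mathcal F_{i-1}]=1$ and $\mathrm E[w_j^2\mid\mathcal F_{i-1}]\le1/\eta$. Suppose that at most one $w_j$ per unit is nonzero. If each such $f_j$ is bounded and $\mathcal F_{i-1}$-measurable, then $(w-1)'f$ has mean zero and variance at most $\mathrm E\|f\|^2/\eta$.*

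*Proof.* The contributions of the units are martingale differences. The conditional variance of unit $i$'s contribution is at most $\mathrm E[(\sum_aw_{ai}f_{ai})^2\mid\mathcal F_{i-1}]\le\sum_af_{ai}^2/\eta$. ∎

**Condition C (Sequential overlap).** For every cell $j$, the probability $q_j$ that $R_j=1$, given the assignments of all earlier units, is at least $\eta>0$.

Biased-coin designs such as that of Efron (1971) satisfy this condition. The weights $w_j=R_j/q_j$ follow an idea of Raj (1956).

**Theorem 3.5 (Estimation under sequential overlap).** *Under Condition C, the estimators*
$$\hat Q^{\rm seq}=w'o+w'\mathbf Aw,\qquad\hat Q^{\rm mix}=v'o+2\sum_{l\prec j}A_{jl}w_jv_l$$
*are unbiased for $Q$. If $r$ is the largest absolute row sum of $\mathbf B$, then*
$$\mathrm V(\hat Q^{\rm seq})\le\frac{6\beta^2N}{\eta^2},\qquad\mathrm V(\hat Q^{\rm mix})\le\frac{16(1+\Lambda)r^2N}{\eta}.$$

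*Proof.* Put $f_j=\sum_{l:\,l\prec j}A_{jl}(w_l-1)$. Then
$$\hat Q^{\rm seq}-Q=(w-1)'(o+2\mathbf A1+2f).$$
Lemma 3.4 and (3) give $\mathrm Ef=0$ and $\mathrm E\|f\|^2\le\beta^2N/(2\eta)$. A second application shows that the error has mean zero and variance at most $(4\beta^2N+2\beta^2N/\eta)/\eta$.

For the other estimator, put $f_j=2\sum_{l:\,l\prec j}A_{jl}v_l$ and $u_l=o_l+2\sum_{j:\,l\prec j}A_{jl}$. Then
$$\hat Q^{\rm mix}-Q=(v-1)'u+(w-1)'f,$$
where $|u_l|\le2r$ and $\mathrm Ef_j^2\le4(1+\Lambda)r^2$. Both terms are centered. Their standard deviations are at most $2r\sqrt{\Lambda N}$ and $2r\sqrt{(1+\Lambda)N/\eta}$, and adding these gives the claim. ∎

**Remark 4.** For fixed $\eta$, every bound with $\beta=O(1)$ is therefore root-$n$ estimable. For bounded $\Lambda$ and $r$, consistency needs only $n\eta\to\infty$. Remark 7 shows that this threshold is sharp.

## 4 Redrawn designs

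### 4.1 Making bounds estimable in any design

When statement (b) of Theorem 3.3 fails, no change of estimator can help. A small change of design can.

**Definition 4.1 (Redrawn design).** Draw $R^0$ from a given design. Independently mark each unit with probability $\varepsilon\in(0,1]$. Give each marked unit $i$ a fresh, independent arm with probabilities $(\pi_{1i},\dots,\pi_{ki})$. Run the experiment with the resulting assignment $R$.

The probabilities $\pi_j$ are unchanged. In this subsection, $\mathbf d$, $\Lambda$ and $\hat\delta^0$ refer to the original design, while $\mathbf d^\varepsilon$, $v$ and $\hat\delta$ refer to the redrawn one. Put $w_j=v_j/\varepsilon$ for cells of marked units and $w_j=0$ otherwise.

**Theorem 4.2 (Estimation in any redrawn design).** *For every original design,*
$$\|\mathbf d^\varepsilon\|\le\Lambda,\qquad\mathbf d^\varepsilon\preceq\mathbf d+2\varepsilon\Lambda\mathbf I,\qquad n\,\mathrm E(\hat\delta-\hat\delta^0)^2\le2k\varepsilon\Lambda.\tag{4}$$
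*For every identified bound of the redrawn design, $\hat Q^{\rm red}=v'o+w'\mathbf Av$ is unbiased for $Q$, and*
$$\mathrm V(\hat Q^{\rm red})\le\frac{5(1+\Lambda)^2\beta^2N}{\varepsilon}.$$

*Proof.* Let $\mathbf d^{\rm ind}$ retain only the within-unit blocks of $\mathbf d$, so that $0\preceq\mathbf d^{\rm ind}\preceq\Lambda\mathbf I$. Put $v^0_j=R^0_j/\pi_j$. Given $R^0$, the units are independent and $\mathrm E[v-1\mid R^0]=(1-\varepsilon)(v^0-1)$. Hence
$$\mathbf d^\varepsilon=(1-\varepsilon)^2\mathbf d+(2\varepsilon-\varepsilon^2)\mathbf d^{\rm ind},\qquad\mathrm{Cov}(v-v^0)=\varepsilon^2\mathbf d+(2\varepsilon-\varepsilon^2)\mathbf d^{\rm ind}.$$
These identities give (4). Next, write
$$\hat Q^{\rm red}-Q=(v-1)'(o+\mathbf A1)+(w-1)'\mathbf A1+(w-1)'f^-+(w-1)'f^+,$$
where $f_j^-=\sum_{l:\,l\prec j}A_{jl}(v_l-1)$ and $f_j^+=\sum_{l:\,j\prec l}A_{jl}(v_l-1)$. By (3) and (4), the first term has standard deviation at most $\beta\sqrt{\Lambda N}$, and $\mathrm E\|f^\pm\|^2\le\Lambda\beta^2N/2$.

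Let $\mathcal F_i$ be generated by $R^0$ and by the marks and fresh draws of units $1,\dots,i$. Lemma 3.4 applies to the second and third terms with $\eta=\varepsilon/(1+\Lambda)$. It applies to the fourth after reversing the order of the units. All four terms are thus centered, and their standard deviations sum to at most
$$\beta\sqrt N\left\{\sqrt\Lambda+(1+\sqrt{2\Lambda})\sqrt{\frac{1+\Lambda}{\varepsilon}}\right\}\le\left(\tfrac12+\sqrt3\right)(1+\Lambda)\beta\sqrt{N/\varepsilon}.$$
Finally, $(\tfrac12+\sqrt3)^2<5$. ∎

**Remark 5.** The Neyman bound is identified in every redrawn design and has $\beta\le\Lambda+2k$. Suppose that $\Lambda=O(1)$, and let $m=\varepsilon n\to\infty$ with $m=o(n)$. Then $n^{-2}\hat Q^{\rm red}$ has expectation (1), and $(\hat Q^{\rm red}-Q)/n=O_p(m^{-1/2})$. By (4), any limit law of the centered, root-$n$ scaled point estimator is preserved.

Condition B is not needed. For instance, the Gram–Schmidt Walk design with equal probabilities and parameter $\phi$ has $\Lambda\le2/\phi$ for any number of covariates (Harshaw, Sävje, Spielman and Zhang, 2024).

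**Remark 6.** Zinger (1980) supplemented a systematic sample with a random one to obtain unbiased variance estimates. Theorem 4.2 uses a related device to obtain an error bound for an arbitrary original design. Chattopadhyay and Imbens (2024) and Park and Wager (2026) leave the design alone and construct conservative estimators by imputation and jackknifing, without prescribing the bound.

<u>Example</u> (*Pairing with a random phase, redrawn*): Fix $\varepsilon\in(0,1)$, put $\gamma=(1-\varepsilon)^2$, and use the Aronow–Samii bound. Let $z$ repeat the pattern $1,1,0,0$ in the first arm and vanish in the second. Apply the law of large numbers given the phase. The diagonal part of $\hat Q^{\rm HT}/n$ converges to a constant, while its off-diagonal part converges to
$$-\frac{\gamma(1-\gamma)}{4-2\gamma}\qquad\text{or}\qquad-\frac{\gamma}{4-2\gamma},$$
each with probability $1/2$. So $\hat Q^{\rm HT}$ is inconsistent. The estimator of Klosin and Roth (2026) differs from it by $-n/4+o_p(n)$ here and is also inconsistent. In the same design, $\hat Q^{\rm red}$ is root-$n$ consistent. Theorem 2.3 then gives $\rho(F_0)=O(\sqrt n)$, so $\hat Q^*$ is root-$n$ consistent too. △

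### 4.2 The cost cannot be reduced

The next theorem covers every redesign with the same assignment probabilities and nearly the same precision, however it is constructed. Take two arms and $c=(1,-1)'$. Call $\mathbf B$ *exact under no effects* if $Q=n^2\mathrm V(\hat\delta)$ whenever $y_{1i}=y_{2i}$ for all $i$. The Neyman bound has this property.

**Theorem 4.3 (Optimal trade-off).** *For each $n$ divisible by four there is a two-arm design with $\pi_j\equiv1/2$ whose matrix $\mathbf d$ has absolute row sums at most $24$ and the following property. Let $0\le\lambda\le1/8$. Take any design with $\pi_j\equiv1/2$ and first-order design matrix $\mathbf d^\star\preceq\mathbf d+\lambda\mathbf I$. In that design, for every symmetric $\mathbf B$ that is exact under no effects and every estimator $\hat Q$,*
$$\sup_z\mathrm E\left(\frac{\hat Q-Q}{n}\right)^2\ge\frac1{57(1+12\lambda n)}.$$

*Proof.* Code assignments as signs $W_i$ and let $\mathbf C=\mathrm EWW'$, so that
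$$\mathbf d=\begin{pmatrix}\mathbf C&-\mathbf C\\-\mathbf C&\mathbf C\end{pmatrix}.$$

*Step 1: the design.* Form $G=n/4$ groups of four units. Let $U=1$ with probability $3/4$ and $U=-1$ otherwise. Draw independent fair signs $W_{g1}$ and set $W_{g2}=UW_{g1}$. For $g<G$, the sum
$$L_g=W_{g1}+W_{g2}+W_{g+1,1}+W_{g+1,2}$$
lies in $\{-4,0,4\}$. If $L_g\ne0$, set $W_{g3}=W_{g4}=L_g/4$. Otherwise let $W_{g3}=-W_{g4}$ be a fresh fair sign. The last two units receive independent fair signs.

Given $U$, all assignments have mean zero, and groups at distance two or more are independent. Each row of $\mathbf C$ thus has at most twelve nonzero entries, which gives the row sum bound. Moreover,
$$\mathrm EW_{g1}W_{g2}=\tfrac12,\qquad L_g-2W_{g3}-2W_{g4}=0\quad(g<G).\tag{5}$$

*Step 2: every competing design has long runs.* From now on, probabilities refer to the competing design. Testing $\mathbf d^\star\preceq\mathbf d+\lambda\mathbf I$ on vectors $(x,-x)$ gives $\mathbf C^\star\preceq\mathbf C+\lambda\mathbf I$. The positive semidefinite matrix $\mathbf C+\lambda\mathbf I-\mathbf C^\star$ has diagonal $\lambda$, so all its entries are at most $\lambda$ in absolute value. Hence $U_g=W_{g1}W_{g2}$ has mean in $[3/8,5/8]$ and takes each sign with probability at least $3/16$.

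The linear form in (5) has coefficient vector of squared length $12$, so its second moment is at most $12\lambda$. If $U_g\ne U_{g+1}$, then $L_g=\pm2$ and the form has absolute value at least two. Therefore $\mathrm P(U_g\ne U_{g+1})\le3\lambda$.

Cut the groups into consecutive segments of length $\lfloor1/(48\lambda)\rfloor+1$, the last possibly shorter. Use a single segment if $\lambda=0$. There are at most $1+12\lambda n$ segments. By a union bound, for every segment $J$ and either sign $\sigma$,
$$\mathrm P(U_g=\sigma\text{ for all }g\in J)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.\tag{6}$$

*Step 3: runs conceal part of the bound.* Write $Q=\sum_{a,b}y_a'\mathbf B^{ab}y_b$, absorbing the contrast into the blocks. Exactness gives $\sum_{a,b}\mathbf B^{ab}=4\mathbf C^\star$. If $i,i'$ are the first two units of group $g$, put
$$\alpha_g^+=B^{11}_{ii'}+B^{22}_{ii'},\qquad\alpha_g^-=B^{12}_{ii'}+B^{21}_{ii'}.$$
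Then $\alpha_g^++\alpha_g^-=4\mathrm EU_g\ge3/2$. Choose a sign $\sigma$ with $\sum_g\alpha_g^\sigma\ge3G/4$.

Draw independent fair signs $x_J$ for the segments and $s_{ga}$ for the groups and arms. For $g\in J$ and $a=1,2$, set
$$y_{ai}=s_{ga},\qquad y_{a'i'}=s_{ga}x_J,$$
where $a'=a$ if $\sigma=+$, and $a'$ is the other arm if $\sigma=-$. All other outcomes are zero. Averaging over the $s_{ga}$ gives
$$\mathrm E[Q\mid x]=\text{constant}+2\sum_Jx_J\sum_{g\in J}\alpha_g^\sigma.$$

Let $E_J$ be the event that $U_g=-\sigma$ throughout $J$. On $E_J$, the two nonzero observed outcomes in each group of $J$ involve different signs $s_{g1},s_{g2}$. Given such an assignment, $x_J$ is therefore independent of the data. So $\zeta=\sum_Jx_J1_{E_J}/\mathrm P(E_J)$ satisfies
$$\mathrm E[\hat Q\zeta]=0,\qquad\mathrm E[Q\zeta]=2\sum_g\alpha_g^\sigma\ge\frac{3n}8,\qquad\mathrm E\zeta^2\le8(1+12\lambda n),$$
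for any $\hat Q$ of finite risk, where the last inequality uses (6). Cauchy–Schwarz gives $\mathrm E(\hat Q-Q)^2\ge9n^2/\{512(1+12\lambda n)\}$, which implies the claim. ∎

**Remark 7.** Consider two-arm designs with $\pi_j\equiv1/2$ and $\Lambda\le24$. Theorem 4.2 with $\varepsilon=\lambda/48$ estimates the Neyman bound with normalized mean squared error $O(1/(\lambda n))$, and the zero estimator achieves $O(1)$. The best worst-case error obtainable for a precision loss $\lambda\le1/8$ is therefore of exact order $1/(1+\lambda n)$.

Redrawing the design of Theorem 4.3 at rate $2\eta\le1/32$ gives Condition C and $\mathbf d^\star\preceq\mathbf d+8\eta\mathbf I$. Hence the rate $1/(n\eta)$ of $\hat Q^{\rm mix}$ is also optimal for $1/n\le\eta\le1/64$, and consistency can be impossible when $n\eta$ stays bounded.

## 5 Linear estimators

The upper bounds extend to weighted least squares, and so to OLS, the Hájek estimator and contrasts of means. Let $\mathbf x$ be the regressor matrix, with $N$ rows and a fixed number of columns. Let $\mathbf m$ be a nonrandom diagonal weight matrix, $\boldsymbol\pi=\mathrm{diag}(\pi_j)$ and $\mathbf R=\mathrm{diag}(R_j)$. Put
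$$\mathbf G=n^{-1}\mathbf x'\mathbf m\boldsymbol\pi\mathbf x,\qquad b^{\rm WLS}=\mathbf G^{-1}n^{-1}\mathbf x'\mathbf m\boldsymbol\pi y.$$
Middleton (2021, Sections 2–3) shows that the Taylor approximation of the estimator has variance $n^{-2}z'\mathbf dz$, with
$$z=\boldsymbol\pi\,\mathrm{diag}(y-\mathbf xb^{\rm WLS})\,\mathbf m\mathbf x\mathbf G^{-1}c.$$
Define $\check z$ in the same way, with $\mathbf R$ replacing $\boldsymbol\pi$ inside $\mathbf G$ and $b^{\rm WLS}$. Its entries are known on the observed cells.

**Theorem 5.1 (Plug-in estimation).** *Assume Condition A, and that the entries of $c$, $y$, $\mathbf x$, $\boldsymbol\pi\mathbf m$ and $\mathbf G^{-1}$ are bounded. Let $\hat Q$ be any of the quadratic estimators above, with worst-case mean absolute error at most $nr_n$, where $r_n=O(1)$. Then*
$$\{\hat Q(\check z)-Q(z)\}/n=O_p(r_n+n^{-1/2}).$$

*Proof.* Let $\mathbf Z$ have columns $(\pi_jm_jy_jx_{jr})_j$ and $(\pi_jm_jx_{js}x_{jr})_j$. These are finitely many bounded, nonrandom vectors, and $z=\mathbf Z\theta$ and $\check z=\mathbf Z\hat\theta$ with $\theta$ bounded. The entries of $n^{-1}\mathbf x'\mathbf m\mathbf R\mathbf x$ and $n^{-1}\mathbf x'\mathbf m\mathbf Ry$ have variance $O(\Lambda/n)$, so $\hat\theta-\theta=O_p(n^{-1/2})$.

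Write $\hat Q(z)=z'\mathbf Hz$, where $\mathbf H$ is symmetric and depends only on the randomization. Applying the error bound to sums and differences of columns of $\mathbf Z$ gives $\mathbf Z'(\mathbf H-\mathbf B)\mathbf Z=O_p(nr_n)$. Also $\mathbf Z'\mathbf B\mathbf Z=O(n)$. Therefore
$$\hat Q(\check z)-Q(z)=\hat\theta'\mathbf Z'(\mathbf H-\mathbf B)\mathbf Z\hat\theta+(\hat\theta-\theta)'\mathbf Z'\mathbf B\mathbf Z(\hat\theta+\theta)=O_p(nr_n+\sqrt n).\qquad∎$$

## Appendix: Notation Index

| Symbol | Meaning |
|---|---|
| $N$, $z$ | Number of cells; outcomes multiplied by the contrast |
| $v$, $w$ | Inverse-probability weights; sequential or marked-unit weights |
| $\mathbf d$, $\Lambda$ | First-order design matrix and its spectral norm |
| $\mathbf B$, $\beta$, $Q$ | Bounding matrix, its spectral norm, and $z'\mathbf Bz$ |
| $T$ | Fourth-order tensor norm of Middleton (2021) |
| $\rho(F)$ | Design index of a set of pairs |
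| $\eta$, $\varepsilon$, $\lambda$ | Sequential overlap, redraw rate, permitted precision loss |
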